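\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\sX}{\mathcal X}
\newcommand{\sS}{\mathcal S}
\newcommand{\sA}{\mathcal A}
\newcommand{\sB}{\mathcal B}
\newcommand{\sD}{\mathcal D}
\newcommand{\sG}{\mathcal G}
\newcommand{\sP}{\mathcal P}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Offline Similarity Caching with Metric Costs:\\
The Approximation Threshold Is $\Theta(\log\log T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity cache may answer a request with a nearby stored object, paying an approximation cost instead of a retrieval cost. This paper determines how well the clairvoyant optimum of such a cache, the counterpart of B\'el\'ady's policy, can be approximated in polynomial time. We assume that only the object just requested can be inserted, and that the approximation cost is a metric, a fixed power of a metric, or more generally a doubling function of a metric. For $T$ requests we give a deterministic $O(\log\log T)$-approximation that never exceeds the cache size. Unless $\mathrm P=\mathrm{NP}$, this ratio is optimal up to a constant factor, already when objects are real numbers and the cost is their distance. If the algorithm has $q$ more slots than the optimum, both bounds become $\Theta(1+(\log\log T)/(q+1))$.
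\end{abstract}

\section{Introduction}
In similarity caching, a request for an object that is not stored can be served with a similar object that is. The idea was proposed for image retrieval~\cite{falchi08} and contextual advertising~\cite{pandey09}, and it is now used, under the name of semantic caching, to reuse the answers of language models~\cite{biton26}. In classic (exact) caching, the standard way to judge a policy on a trace is to compare it with B\'el\'ady's clairvoyant policy~\cite{belady66}, which is optimal and easy to compute. Similarity caching has no such benchmark.

Neglia, Garetto, and Leonardi~\cite{ngl} formulated the cost model that we study. They proved that choosing the best \emph{static} cache content is NP-hard. For the \emph{dynamic} offline problem they gave a dynamic program whose running time is exponential in the cache size $k$. They asked whether the minimum cost flow algorithm for the $k$-server problem~\cite{chrobak91} has an analogue here and, as the first open problem of their conclusion, under which conditions B\'el\'ady's policy has a polynomial-time counterpart. Biton and Friedman~\cite{biton26} recently returned to this question for threshold costs, where any object within a fixed distance gives a free hit. They showed that, in high dimension, the maximum number of hits is NP-hard to approximate beyond $1-1/e$, and they proposed three clairvoyant heuristics without worst-case guarantees. Threshold costs had earlier been studied in the online setting~\cite{chierichetti09}.

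Costs that grow with the distance, such as the cost $\lVert x-y\rVert^\gamma$ used in~\cite{ngl}, bring the problem close to clustering over time. Buchbinder, Levin, and Yang~\cite{bly25} round a changing fractional $k$-median solution using $O(k)$ centers, and lose a factor logarithmic in the aspect ratio in the number of center changes. Coester, Huang, and Mitzenmacher~\cite{chm26} give competitive algorithms when moving a center costs the distance travelled. Facility leasing~\cite{nw13} has a constant-factor approximation, but does not limit the number of open facilities. A similarity cache faces two restrictions together. It can never hold more than $k$ objects, and it can acquire an object \emph{only at the moment when that object is requested}. We are not aware of any earlier approximation guarantee, or any superconstant hardness with metric costs, for this problem.

This paper settles its approximability. With $T$ denoting the number of requests, we prove the following.
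\begin{enumerate}
\item If the approximation cost is a doubling function of a metric, a deterministic polynomial-time algorithm finds a schedule with $k$ slots whose cost is $O(\log\log T)$ times the optimum. The ratio does not depend on $k$, on the dimension, or on the aspect ratio (Theorem~\ref{t:upper}).
\item Approximating the optimum within $c\log\log T$ is NP-hard for an absolute constant $c>0$, even on the real line with cost $|x-y|$ (Theorem~\ref{t:lower}). Thus, unless $\mathrm P=\mathrm{NP}$, no B\'el\'ady-like rule or flow algorithm comes within a constant factor of the optimum, even in dimension one.
\item The same two theorems give the value of additional memory. With $q$ spare slots, the best ratio for this class of costs is $\Theta(1+(\log\log T)/(q+1))$, unless $\mathrm P=\mathrm{NP}$.
\item Both modeling assumptions matter. The ratio becomes constant if arbitrary objects may be inserted, and a ratio $T^{1-\varepsilon}$ becomes NP-hard without the doubling condition (Sect.~\ref{s:extensions}).
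\end{enumerate}
The double logarithm has the following origin. Once a well-placed object has been evicted, it can take about $\log T$ insertions to work back to it. Deciding which objects to give up, so that there is room in the cache at all times, is then a covering problem in which the sets are at most a logarithmic factor more expensive than the elements. The approximation ratio is the logarithm of this factor.

Several ingredients come from earlier work. Our first rounding step adapts filtering~\cite{lv92} and greedy clustering~\cite{sta97}. Measuring the fractional mass within half the distance to the nearest other center is an idea from $k$-median rounding~\cite{cgts02}. Viewing caching as the problem of covering the excess over capacity is standard~\cite{barnoy01}. The hardness proof uses converging request sequences like those of Fotakis~\cite{fotakis08}, and set cover instances obtained from~\cite{ly94,mr10}. The main new ingredients are a scheduling lemma for requests with tolerances (Lemma~\ref{l:demands}), a way of sampling the tolerances so that the resulting schedule fits in the cache, and the reduction from set cover.

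Section~\ref{s:model} states the model. Section~\ref{s:offline} presents the algorithm and Sect.~\ref{s:hardness} the matching lower bound. Section~\ref{s:extensions} discusses variants of the model.

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
$k$, $q$ & cache size and number of spare slots\\
$r_1,\dots,r_T$ & request sequence\\
$\sS_t$ & cache state when request $t$ is served\\
$f(z)$ & cost of serving a request at distance $z$ from the cache\\
$\OPT$ & minimum cost with $k$ slots\\
$L$ & $1+\lceil\log T\rceil$\\
$\sB(x,z)$ & closed ball with center $x$ and radius $z$\\
$\langle z\rangle$ & $z$ rounded up to an integer power of $2$, with $\langle0\rangle=0$\\
$\rel(\cdot)$ & release time of an offer, stay, or particle\\
\hline
\end{tabular}
\end{table}

\section{Main assumptions}\label{s:model}
We use the model of~\cite{ngl}. Objects have equal size and belong to a metric space $(\sX,d)$. Retrieving an object from the server costs $C_r$, which we normalize to $1$. Answering a request for $x$ with $y$ costs $C_a(x,y)=h(d(x,y))$. The function $h:\mathbb R_+\to\mathbb R_+$ is non-decreasing, has $h(0)=0$, and is \emph{doubling}: for some $\kappa\ge1$,
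\begin{equation}\label{e:doubling}
h(2z)\le\kappa\,h(z)\qquad\text{for all }z\ge0.
\end{equation}
For example, $h(z)=z^\gamma$ has $\kappa=2^\gamma$. A request can always be forwarded to the server without storing the answer, so the service cost at distance $z$ is $f(z)=\min(h(z),1)$. We set $f(\infty)=1$ and $d(x,\emptyset)=\infty$. By~\eqref{e:doubling},
\begin{equation}\label{e:triangle}
f(z+z')\le\kappa\,(f(z)+f(z')).
\end{equation}

An instance consists of a cache size $k\ge1$, an initial state $\sS_0\subseteq\sX$ with $|\sS_0|\le k$, and requests $r_1,\dots,r_T$, where $T\ge4$. A \emph{schedule with $k'$ slots} is a sequence of states satisfying
\[
\sS_t\subseteq\sS_{t-1}\cup\{r_t\},\qquad|\sS_t|\le k'\qquad(1\le t\le T).
\]
Its cost is
\begin{equation}\label{e:cost}
\sum_{t=1}^T\Big(|\sS_t\setminus\sS_{t-1}|+f\big(d(r_t,\sS_t)\big)\Big).
\end{equation}
We write $\OPT$ for the minimum cost with $k$ slots. In~\cite{ngl} the cost is divided by $T$, and an object is evicted only to make room for another. Neither difference affects our results, since postponing evictions until room is needed never increases~\eqref{e:cost}. An empty initial slot behaves like one holding an object that is useless for all requests.

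The input lists the distances between the initial and the requested objects as rational numbers, and $h$ can be evaluated in polynomial time.\footnote{Irrational values can be avoided at a constant-factor loss: replace $h(z)$ with $\langle h(z)\rangle$, and $d$ with the shortest-path metric of the lengths $\langle d(x,y)\rangle$.} Logarithms are in base $2$, and time intervals consist of integers. Constants hidden by $O(\cdot)$ depend only on $\kappa$.

\section{Offline optimization}\label{s:offline}
This section proves our upper bound.

\begin{thm}\label{t:upper}
Suppose that $C_a=h\circ d$, where $d$ is a metric and $h$ is doubling. There is a deterministic polynomial-time algorithm that, given an instance and an integer $q\ge0$, returns a schedule with $k+q$ slots and cost
\[
O\!\left(1+\frac{\log\log T}{q+1}\right)\cdot\OPT.
\]
\end{thm}

If $\OPT<1$, an optimal schedule inserts nothing, so it is optimal to keep $\sS_0$ forever. The algorithm returns the better of this schedule and the one constructed below. We may therefore assume $\OPT\ge1$.

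We start from a linear program (Sect.~\ref{s:lp}) and apply a scheduling lemma (Sect.~\ref{s:demands}) twice. The first application gives a solution of cost $O(\OPT)$ that may overfill the cache (Sect.~\ref{s:base}). Whenever it stores $k+H$ objects, the fractional solution lacks a total mass of at least $H$ around them. We follow how this missing mass is later restored (Sect.~\ref{s:threads}), and imitate a sample of these histories (Sect.~\ref{s:sampling}). The second application of the lemma then fits in the cache (Sect.~\ref{s:final}).

\subsection{Plans and the fractional solution}\label{s:lp}
An \emph{offer} is a pair $g=(y,s)$ of an object $y$ and a release time $\rel(g)=s$. The offers $(y,0)$ with $y\in\sS_0$ are \emph{initial}, and no other offer has release time $0$. Offers with $1\le s\le T$ are \emph{paid}. A paid offer is \emph{regular} if $y=r_s$ and \emph{irregular} otherwise.

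A \emph{stay} $a$ is an offer together with an end time in $[\rel(a),T]$. It is \emph{alive} from its release time to its end time, both included. In distances, we identify offers and stays with their objects. A \emph{plan} $\sP$ is a set of stays. Its \emph{load} at time $s$ is $|\sP_s|$, where $\sP_s$ is the set of its stays alive at $s$, and
\[
\cost(\sP)=\#\{\text{paid stays of }\sP\}+\sum_{t=1}^Tf\big(d(r_t,\sP_t)\big).
\]
A schedule defines a plan of the same cost without irregular stays. Conversely, a plan without irregular stays defines a schedule of no larger cost, by storing at each time the objects of the alive stays. Irregular stays are not allowed by the model, but they can be simulated. Let $L=1+\lceil\log T\rceil$.

\begin{lem}\label{l:simulate}
A plan $\sP$ with $J$ irregular stays and load at most $k'$ at times $1,\dots,T$ can be turned in polynomial time into a schedule with $k'$ slots and cost at most $3\kappa\cost(\sP)+LJ+\kappa$.
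\end{lem}
\begin{proof}
Assign each request to a nearest alive stay, if there is one. Consider an irregular stay with object $y$, and use its slot as follows. Insert the first request assigned to it. Later, let $y'$ be the content of the slot and $v=f(d(y',y))$. On an assigned request $r$, replace $y'$ with $r$ if $v>1/T$ and $f(d(r,y))<v/2$. Since $v\le1$ and each replacement at least halves $v$, the slot makes at most $L$ insertions. If $r$ is not inserted, then $v\le2f(d(r,y))+1/T$. By~\eqref{e:triangle}, serving $r$ with $y'$ costs at most $3\kappa f(d(r,y))+\kappa/T$. Summing proves the claim.
\end{proof}

Let $\Sigma$ be the set of all initial and regular stays, which has polynomial size. We use a variable $z_a$ for each $a\in\Sigma$, and a variable $x_{a,t}$ whenever $a$ is alive at $t\ge1$:
\[
\begin{aligned}
&\text{minimize}&&\sum_{a\text{ paid}}z_a+\sum_{t=1}^T\Big(1-\sum_ax_{a,t}\big(1-f(d(r_t,a))\big)\Big)\\
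&\text{subject to}&&\sum_{a\text{ alive at }t}z_a\le k,\qquad\sum_ax_{a,t}\le1,\qquad0\le x_{a,t}\le z_a,\qquad 0\le z_a\le1.
\end{aligned}
\]
The optimal value is at most $\OPT$. Take an optimal solution, let $N=48T|\Sigma|$, and make $\lfloor Nz_a\rfloor$ distinct copies of each stay $a$. We call these copies \emph{particles}. At most $Nk$ of them are alive at any time. We also add $N$ \emph{dummy} particles, which are released at time $0$, are always alive, and are at distance $\infty$ from every object.

Let $NF$ be the number of paid particles. Let $d_i(t)$ be the distance from $r_t$ to the $i$-th nearest particle alive at $t$. Rounding every $x_{a,t}$ down to a multiple of $1/N$ raises the objective by at most $T|\Sigma|/N\le1$. Hence
\begin{equation}\label{e:Z}
Z\triangleq F+\frac1N\sum_{t=1}^T\sum_{i=1}^Nf(d_i(t))\le\OPT+1\le2\,\OPT.
\end{equation}

\subsection{Scheduling requests with tolerances}\label{s:demands}
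A \emph{demand system} consists of a set $\sD\subseteq[1,T]$ and, for each $t\in\sD$, a tolerance $\tau_t\in\{0\}\cup\{2^i:i\in\mathbb Z\}$ and an offer $g_t$ with
\[
\rel(g_t)\le t,\qquad d(r_t,g_t)\le\tau_t.
\]
The \emph{window} of demand $t$ is $W_t=[\rel(g_t),t]$. Two demands $t,w$ are \emph{far} if $d(r_t,r_w)>2\max(\tau_t,\tau_w)$, and \emph{close} otherwise. If they are far, the balls $\sB(r_t,\tau_t)$ and $\sB(r_w,\tau_w)$ are disjoint.

Storing each $g_t$ throughout $W_t$ would use one slot per open window. The next lemma shows that, if the tolerances may be exceeded by a constant factor, only pairwise far demands need separate slots.

\begin{lem}\label{l:demands}
Given a demand system, one can compute in polynomial time a plan $\sA$, whose stays have distinct offers from $\{g_t:t\in\sD\}$, and a map $t\mapsto a(t)$ from $\sD$ onto $\sA$, with the following properties.
\begin{enumerate}
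\item[(a)] The stay $a(t)$ is alive at $t$, and $d(r_t,a(t))\le6\tau_t$. Each stay ends at the last demand mapped to it.
\item[(b)] For $a$ alive at $s$, let $\mu_a(s)=\min\{\tau_t:a(t)=a,\ t\ge s\}$. Then $a$ has a \emph{witness} $w\in\sD$ at time $s$ such that
\[
s\in W_w,\qquad\tau_w=\mu_a(s),\qquad d(r_w,a)\le4\tau_w.
\]
The witnesses of different stays at the same time are far.
\end{enumerate}
\end{lem}
\begin{proof}
Process the demands by increasing tolerance, and break ties by \emph{decreasing} time. Each demand $t$ receives an offer $\gamma_t$. Some demands become \emph{leaders}, and a leader $t$ also receives an interval $I_t\subseteq W_t$ ending at $t$.

To process $t$, look for the largest $s^*\in W_t$ that belongs to the interval $I_w$ of an already processed leader $w$ close to $t$.
\begin{enumerate}
\item If there is no such $s^*$, make $t$ a leader, with $I_t=W_t$ and $\gamma_t=g_t$.
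\item If $s^*=t$, set $\gamma_t=\gamma_w$. The demand $t$ is not a leader.
\item If $s^*<t$, make $t$ a leader, with $I_t=[s^*+1,t]$ and $\gamma_t=\gamma_w$.
\end{enumerate}
By construction, two leaders whose intervals intersect are far.

We show by induction that every leader $t$ has $d(r_t,\gamma_t)\le4\tau_t$ and $I_t\subseteq[\rel(\gamma_t),t]$. This is clear in case~1. In case~3, the maximality of $s^*$ implies that $I_w$ ends at $s^*$, so $w=s^*<t$. As $w$ was processed first, the tie-breaking rule gives $\tau_w<\tau_t$, hence $\tau_w\le\tau_t/2$. Therefore $d(r_t,\gamma_t)\le2\tau_t+4\tau_w\le4\tau_t$. Also $\rel(\gamma_t)\le w<\min I_t$. For a demand in case~2, it follows that $d(r_t,\gamma_t)\le6\tau_t$ and $\rel(\gamma_t)\le t$.

For each offer $\gamma$ that is used, create a stay that ends at the last $t$ with $\gamma_t=\gamma$. Let $a(t)$ be the stay of $\gamma_t$. This proves~(a).

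For (b), we claim that for every demand $t$ and every $s\in[\rel(\gamma_t),t]$ there is a leader $w'$ with $\gamma_{w'}=\gamma_t$, $s\in I_{w'}$, and $\tau_{w'}\le\tau_t$. If $t$ is a leader and $s\in I_t$, take $w'=t$. Otherwise $t$ was processed in case~2 or~3, and $s\le w$ for the leader $w$ used there. The claim then follows by induction, applied to $w$.

Apply the claim to a demand attaining the minimum in $\mu_a(s)$, and take the resulting leader $w'$ as the witness. Since $a(w')=a$ and $w'\ge s$, its tolerance equals $\mu_a(s)$. The witnesses of different stays at time $s$ are different leaders whose intervals contain $s$, so they are far.
\end{proof}

Note that $\mu_a(s)$ is non-decreasing in $s$.

\subsection{The base plan}\label{s:base}
Let $\rho_t=d_{47N/48}(t)$. There are $N/48$ indices $i>47N/48$, so~\eqref{e:Z} gives
\begin{equation}\label{e:rho}
\sum_{t=1}^Tf(\rho_t)\le48Z.
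\end{equation}
Let $\sD=\{t:\rho_t<\infty\}$, and set $\tau_t=\langle3\rho_t\rangle\le6\rho_t$ for $t\in\sD$.

\begin{lem}\label{l:base}
One can choose initial or regular offers $g_t$, $t\in\sD$, that form a demand system with these tolerances and have two further properties. At most $48F$ distinct paid offers are used. For every $t\in\sD$ and $s\in W_t$, the ball $\sB(r_t,\tau_t)$ contains at least $23N/24$ particles alive at $s$.
\end{lem}
\begin{proof}
Let $P_t$ consist of the $47N/48$ particles alive at $t$ that are nearest to $r_t$. Let $Q_t$ consist of the $N/48$ most recently released members of $P_t$, and let $o_t$ be an earliest released member of $Q_t$. The $23N/24$ particles of $P_t\setminus Q_t$ are alive throughout $[\rel(o_t),t]$.

Scan $\sD$ by non-decreasing $\rho_t$, and select $t$ if $Q_t$ is disjoint from $Q_{t'}$ for all previously selected $t'$. For every $t\in\sD$ there is then a selected $t'$, possibly $t$ itself, with $\rho_{t'}\le\rho_t$ and a particle $p\in Q_t\cap Q_{t'}$. Let $g_t$ be the offer of $o_{t'}$.

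The common particle $p$ gives $d(r_t,r_{t'})\le2\rho_t$, so $P_t\cup P_{t'}\subseteq\sB(r_t,3\rho_t)$. The time $\rel(p)$ lies in both $[\rel(o_{t'}),t']$ and $[\rel(o_t),t]$. Hence $\rel(g_t)\le t$, and these two intervals cover $W_t$. At each $s\in W_t$, therefore, all of $P_{t'}\setminus Q_{t'}$ or all of $P_t\setminus Q_t$ is alive.

Finally, if $o_{t'}$ is paid, then so are all $N/48$ members of $Q_{t'}$. These sets are disjoint for selected $t'$, so at most $48F$ paid offers are used.
\end{proof}

Apply Lemma~\ref{l:demands} to this system, and call the result the \emph{base plan} $\sA$. From now on, $\tau_t$, $a(t)$, and $\mu_a(s)$ refer to it. Let $n(s)$ be its load. The base plan has at most $48F$ paid stays and at most $k$ initial ones.

\subsection{Threads and epochs}\label{s:threads}
For each $a\in\sA$, order all particles by their distance from $a$, with ties broken in a fixed way. We give $a$ a set of $N$ \emph{threads}. At each time when $a$ is alive, its threads \emph{hold} the first $N$ alive particles in this order, one each. A thread keeps its particle for as long as that particle is among these $N$, and the other threads are matched arbitrarily with the other particles. Threads of different stays may hold the same particle.

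Let $D_\theta(s)$ be the distance from $a$ to the particle held by its thread $\theta$ at time $s$. If $a$ is alive at $s-1$ and at $s$, then
\begin{equation}\label{e:monotone}
D_\theta(s)\ge D_\theta(s-1),\quad\text{unless at time $s$ the thread holds a particle released at $s$.}
\end{equation}
Indeed, if $\theta$ switches to a particle released before $s$, that particle was alive at $s-1$ and was not among the first $N$.

Consider a paid particle $p$, released at a time $u$ when some stay of $\sA$ is alive. The \emph{owner} of $p$ is one stay $a\in\sA$, alive at $u$, that minimizes
\begin{equation}\label{e:owner}
d(a,p)+\mu_a(u).
\end{equation}
A thread \emph{claims} $p$ if it belongs to the owner of $p$ and holds $p$ at time $u$. Each particle is claimed by at most one thread. The \emph{price} of a thread $\theta$ of $a$ is
\[
\pi(\theta)=\#\{\text{particles claimed by }\theta\}+\sum_{t\in\sD:\,a(t)=a}f(D_\theta(t)).
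\]
At time $t$, the $i$-th nearest alive particle to $a(t)$ is within $6\tau_t+d_i(t)$ of it. By~\eqref{e:triangle}, \eqref{e:Z}, and~\eqref{e:rho},
\begin{equation}\label{e:prices}
\sum_\theta\pi(\theta)\le NF+\kappa\sum_{t\in\sD}\Big(Nf(6\tau_t)+\sum_{i=1}^Nf(d_i(t))\Big)=O(NZ).
\end{equation}

Next we cover the times when the base plan is too large by intervals in which little changes. For an interval $I\subseteq[1,T]$, let
\[
\Phi(I)=\frac1N\#\{\text{particles released in }I\}+\#\{\text{stays of $\sA$ released in }I\}.
\]
Then $\Phi([1,T])\le49F$. We construct \emph{epochs} from left to right. Let $s_0\ge1$ be the first time after the previous epoch, if any, at which $H\triangleq n(s_0)-k\ge q+1$. Let $s_1\in[s_0,T]$ be the largest time with
\begin{equation}\label{e:epoch}
\Phi((s_0,s_1])\le H/2.
\end{equation}
The next epoch is $E=[s_0,s_1]$, and its \emph{excess} is $H_E=H$. Outside the epochs, $n(s)\le k+q$.

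If $s_1<T$, then $H_E<2\Phi((s_0,s_1+1])$, and these intervals are disjoint for different epochs. At most one epoch ends at $T$, and its excess is at most the number of paid stays of $\sA$. Therefore
\begin{equation}\label{e:excess}
\sum_EH_E\le3\,\Phi([1,T])=O(Z).
\end{equation}

Fix an epoch $E=[s_0,s_1]$ with excess $H$. For each $a\in\sA$ alive at $s_0$, its \emph{landmark} is $v_a=r_w$, where $w$ is its witness at $s_0$. Thus
\begin{equation}\label{e:landmark}
d(a,v_a)\le4\mu_a(s_0).
\end{equation}
There are $k+H\ge2$ such landmarks. Let $R_a$ be the distance from $v_a$ to the nearest other one, and let $U_a$ be the open ball with center $v_a$ and radius $R_a/2$. These balls are pairwise disjoint.

\begin{lem}\label{l:groups}
For each epoch one can find $6H$ groups of threads, each of size at least $N/24$, such that no stay has threads in two different groups. Every thread $\theta$ in a group belongs to a stay $a$ alive at $s_0$, and
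\begin{enumerate}
\item[(i)] at time $s_0$, $\theta$ holds a particle outside $U_a$;
\item[(ii)] $\theta$ claims no particle released in $(s_0,s_1]$.
\end{enumerate}
\end{lem}
\begin{proof}
Witnesses are pairwise far, so $R_a>2\mu_a(s_0)$ and $U_a\supseteq\sB(v_a,\mu_a(s_0))$. Let $N_a$ be the number of particles in $U_a$ alive at $s_0$, and let $\delta_a=\max(0,N-N_a)$. Lemma~\ref{l:base} gives $\delta_a\le N/24$. The balls $U_a$ are disjoint and contain no dummy particle, so
\[
\sum_a\delta_a\ge N(k+H)-Nk=NH.
\]
At least $\delta_a$ threads of $a$ satisfy~(i). Choose exactly $\delta_a$ of them for each $a$, and discard those that violate~(ii). By~\eqref{e:epoch}, at most $NH/2$ threads are discarded. At least $NH/2$ remain, and at most $N/24$ of them belong to any one stay.

Build the groups one at a time. Add all remaining threads of one stay after another, and close a group as soon as it has at least $N/24$ threads. Each group has fewer than $N/12$ threads, so $6H$ groups can be completed.
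\end{proof}

\subsection{Choosing threads}\label{s:sampling}
We will \emph{mark} some threads. A group is \emph{hit} if it contains a marked thread. An epoch $E$ is \emph{good} if at least $3H_E$ of its groups are hit, and \emph{bad} otherwise. Let
\[
\lambda=24\left(2+\left\lceil\frac{\log L}{q+1}\right\rceil\right),
\]
and note that $\lambda\le N$.

\begin{lem}\label{l:marks}
One can find in deterministic polynomial time a marking such that
\[
\Psi\triangleq\sum_{\theta\text{ marked}}\pi(\theta)+L\sum_{E\text{ bad}}H_E=O(\lambda Z).
\]
\end{lem}
\begin{proof}
Mark each thread independently with probability $\lambda/N$. A group is missed with probability at most
\[
\varepsilon=e^{-\lambda/24}\le\tfrac14L^{-1/(q+1)}.
\]
The groups of one epoch are disjoint, so they are missed independently. An epoch with excess $H\ge q+1$ is therefore bad with probability at most
\[
\binom{6H}{3H}\varepsilon^{3H}\le(4\varepsilon)^{3H}\le1/L.
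\]
Now~\eqref{e:prices} and~\eqref{e:excess} give $\mathbb E[\Psi]=O(\lambda Z)$.

If some marks are already fixed, the groups of an epoch are still hit independently, with explicit probabilities. The distribution of the number of hit groups can then be computed by dynamic programming. Hence conditional expectations of $\Psi$ can be computed in polynomial time, and the marks can be fixed one by one without increasing the conditional expectation.
\end{proof}

Fix this marking. In each bad epoch $E$, take any $3H_E$ groups. From each of them \emph{borrow} one thread that minimizes
\[
\pi_E(\theta)=\sum_{t\in E\cap\sD:\,a(t)=a}f(D_\theta(t)),
\]
where $a$ is the stay of $\theta$. A minimum is at most the average over the group, and epochs are disjoint. Consequently
\begin{equation}\label{e:borrow}
\sum_{E\text{ bad}}\ \sum_{\theta\text{ borrowed in }E}\pi_E(\theta)\le\frac{24}N\sum_\theta\pi(\theta)=O(Z).
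\end{equation}

\subsection{The final plan}\label{s:final}
Let $\sG$ consist of the following offers:
\begin{itemize}
\item the offers of the stays of $\sA$;
\item the offers of the particles claimed by marked threads;
\item for each bad epoch $[s_0,s_1]$ with $s_1<T$, and each stay with a thread borrowed in that epoch, the offer $(y,s_1+1)$, where $y$ is the object of the stay.
\end{itemize}
Only offers of the third kind can be irregular, and there are at most $3\Psi/L$ of them. In total, $\sG$ has at most $48F+3\Psi=O(\lambda Z)$ paid offers.

For $t\in\sD$, let $\Delta_t$ be the largest value of $D_\theta(t)$ over the threads $\theta$ of $a(t)$ that are marked, or are borrowed in an epoch containing $t$. Set $\Delta_t=0$ if there is no such thread. By Lemma~\ref{l:marks} and~\eqref{e:borrow},
\begin{equation}\label{e:Delta}
\sum_{t\in\sD}f(\Delta_t)=O(\lambda Z).
\end{equation}
We define a second demand system on $\sD'=\{t\in\sD:\Delta_t<\infty\}$. Let
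\[
\tau'_t=\langle18(\tau_t+\Delta_t)\rangle,\qquad B_t=\sB(r_t,\tau'_t).
\]
Among the offers of $\sG$ that lie in $B_t$ and are released by time $t$, let $g'_t$ be one released \emph{last}. The offer of $a(t)$ is a candidate, so $g'_t$ exists. Let $\sA'$ be the plan that Lemma~\ref{l:demands} produces for this system.

\begin{lem}\label{l:load}
The load of $\sA'$ is at most $k+q$ at every time $s\in[1,T]$.
\end{lem}
\begin{proof}
Let $X\subseteq\sD'$ be the set of witnesses of the stays of $\sA'$ alive at $s$. The load is $|X|$, and the balls $B_t$, $t\in X$, are pairwise disjoint. For $t\in X$ we have $\rel(g'_t)\le s\le t$. By the choice of $g'_t$,
\begin{equation}\label{e:nooffer}
\text{no offer of $\sG$ that lies in $B_t$ is released in $(s,t]$.}
\end{equation}
The base stay $a(t)$ lies in $B_t$ and is alive at $t$. By~\eqref{e:nooffer}, it is also alive at $s$. Since the balls are disjoint, the map $t\mapsto a(t)$ is injective on $X$. Hence $|X|\le n(s)$, which proves the lemma outside the epochs.

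Now let $s$ belong to an epoch $E=[s_0,s_1]$ with excess $H$. Let $\sA_E$ be the set of base stays that are alive at $s_0$ or are released in $(s_0,s_1]$. By~\eqref{e:epoch}, $|\sA_E|\le k+3H/2$. For a stay $a$ released in $(s_0,s_1]$, let the landmark $v_a$ be its own object; the radii $R_a$ of the other stays remain as defined before. For $t\in X$ we have $a(t)\in\sA_E$. Moreover,
\begin{equation}\label{e:own}
d(r_t,v_{a(t)})\le10\tau_t,
\end{equation}
by Lemma~\ref{l:demands}(a) and, if $a(t)$ is alive at $s_0$, by~\eqref{e:landmark} and $\mu_{a(t)}(s_0)\le\tau_t$. So $B_t$ contains the landmark of $a(t)$.

If $E$ is good, call a stay \emph{loose} if it has a marked thread in a group of $E$. If $E$ is bad, call a stay loose if it has a thread borrowed in $E$. In both cases at least $3H$ stays of $\sA_E$ are loose.

\smallskip
\emph{Claim: if $t\in X$ and $a=a(t)$ is loose, then $B_t$ also contains $v_b$ for some $b\in\sA_E\setminus\{a\}$.}

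Let $\theta$ be a thread that makes $a$ loose. If $E$ is bad, then $t\le s_1$, because otherwise the offer added for $a$ at time $s_1+1$ would contradict~\eqref{e:nooffer}. Thus, whether $E$ is good or bad, $D_\theta(t)\le\Delta_t<\infty$.

Suppose first that at no time $u\in(s_0,t]$ does $\theta$ hold a particle released at $u$. By~\eqref{e:monotone}, Lemma~\ref{l:groups}(i), and~\eqref{e:landmark},
\[
\Delta_t\ge D_\theta(s_0)\ge R_a/2-4\tau_t.
\]
Let $v_b$ be a landmark that defines $R_a$. By~\eqref{e:own},
\[
d(r_t,v_b)\le10\tau_t+R_a\le18\tau_t+2\Delta_t\le\tau'_t.
\]

Otherwise, let $u$ be the last time in $(s_0,t]$ at which $\theta$ holds a particle $p$ released at $u$. By~\eqref{e:monotone}, $d(a,p)\le\Delta_t$, so
\[
d(r_t,p)\le6\tau_t+\Delta_t.
\]
The stay $a$ cannot be the owner of $p$. If it were, $\theta$ would claim $p$, and Lemma~\ref{l:groups}(ii) would give $t\ge u>s_1\ge s$. Then $E$ would be good and $\theta$ marked, so the offer of $p$ would belong to $\sG$, contradicting~\eqref{e:nooffer}.

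Hence $p$ has an owner $b\ne a$. Since $a$ is alive at $u$, the rule~\eqref{e:owner} gives
\[
d(b,p)+\mu_b(u)\le d(a,p)+\mu_a(u)\le\Delta_t+\tau_t.
\]
In particular $d(r_t,b)\le7\tau_t+2\Delta_t$, so $b$ lies in $B_t$. As $\rel(b)\le u\le t$, property~\eqref{e:nooffer} implies $\rel(b)\le s\le s_1$. Also $b$ is alive at $u>s_0$, so $b\in\sA_E$. Either $v_b$ is the object of $b$, or $d(b,v_b)\le4\mu_b(s_0)\le4\mu_b(u)$. In both cases
\[
d(r_t,v_b)\le d(r_t,p)+d(p,b)+4\mu_b(u)\le10\tau_t+5\Delta_t\le\tau'_t.
\]
This proves the claim.

\smallskip
Let $x_2$ be the number of $t\in X$ for which $a(t)$ is loose, and let $x_1=|X|-x_2$. The landmark of each stay lies in at most one ball $B_t$ with $t\in X$, so the claim gives $x_1+2x_2\le|\sA_E|$. Injectivity gives $x_1\le|\sA_E|-3H$. Adding the two inequalities, we obtain
\[
2|X|\le2|\sA_E|-3H\le2k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
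The plan $\sA'$ has $O(\lambda Z)$ paid stays. A request $t\in\sD'$ costs at most $f(6\tau'_t)=O(f(\rho_t)+f(\Delta_t))$. Any other request costs at most $1$ and has $f(\rho_t)=1$ or $f(\Delta_t)=1$. By~\eqref{e:rho} and~\eqref{e:Delta}, $\cost(\sA')=O(\lambda Z)$.

The plan has at most $3\Psi/L$ irregular stays. Lemmas~\ref{l:simulate} and~\ref{l:load} therefore give a schedule with $k+q$ slots and cost at most
\[
3\kappa\cost(\sA')+3\Psi+\kappa=O(\lambda Z+1)=O(\lambda)\cdot\OPT.
\]
Here $\lambda=O(1+(\log\log T)/(q+1))$. There are polynomially many particles and threads, so every step takes polynomial time.
\end{proof}

\section{Hardness of approximation}\label{s:hardness}
In this section $\sX=\mathbb R$, $C_a(x,y)=|x-y|$, and $\sS_0=\emptyset$.

\begin{thm}\label{t:lower}
Let $q=q(T)\ge0$ be an integer function computable in time $\poly(T)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, for all sufficiently long request sequences on the real line and all $k$, a schedule with $k+q$ slots and cost at most
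\[
\frac{\log\log T}{144\,(q+1)}\cdot\OPT.
\]
\end{thm}

No algorithm has a ratio below $1$, however many slots it has, because every schedule pays $T$ for $T$ requests at mutual distance at least $1$. Theorems~\ref{t:upper} and~\ref{t:lower} therefore match up to a constant factor for every $q$.

We reduce from set cover instances in which the number of elements is only slightly larger than the size of the cover being sought. The next lemma is the reduction of Lund and Yannakakis~\cite{ly94}, applied to the PCP of Moshkovitz and Raz~\cite{mr10} with slowly growing parameters. A related result for sets of constant size is due to Trevisan~\cite{trevisan01}.

\begin{lem}\label{l:setcover}
For sufficiently large $\nu$, let $\ell=\lfloor\frac13\log\log\nu\rfloor$ and $\Lambda=\lceil\sqrt{\log\nu}\,\rceil$. From a 3SAT formula of size $\nu$ one can compute in polynomial time a family of $m$ sets whose union has $n$ elements, and integers $K\ge1$ and $M\ge2$, such that
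\[
n\le\Lambda K,\qquad m\le MK,\qquad M^\Lambda\le\nu.
\]
If the formula is satisfiable, there is a cover with at most $K$ sets. Otherwise every cover has more than $\ell K/4$ sets.
\end{lem}
The proof is given in Appendix~\ref{a:setcover}.

\subsection{The request sequence}
Let $y=q+1$, $k=my$, and $\eta=1/(n\Lambda m)$. \emph{Site} $i$ is the interval $[3i,3i+\eta]$, for $i=1,\dots,k+y$. Different sites are at distance at least $2$. Each of the $m$ sets receives $y$ \emph{set sites}, and the last $y$ sites are \emph{extra} sites. The \emph{anchor} of site $i$ is the point $3i$, and its \emph{level-$j$ point} is $3i+\eta M^{-j}$, for $0\le j\le\Lambda$.

The request sequence consists of $m$ identical \emph{passes}, each in three parts.
\begin{enumerate}
\item \emph{Anchors.} Request the anchor of each set site once.
\item \emph{Rounds.} For each element $e$, perform a round of $\Lambda$ sweeps. A sweep requests, once each, the level-$0$ points of all extra sites and of all sites of the sets that do \emph{not} contain $e$.
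\item \emph{Tests.} For each set site in turn, and for $j=1,\dots,\Lambda$, request its level-$j$ point $2M^{j-1}/\eta$ times in a row.
\end{enumerate}
The sequence may be padded to any larger length by repeating its last request.

A test is cheap for a cache that still holds the anchor, and costs at least $\Lambda$ once the site has been vacated. Vacating the sites of a set makes room for the extra sites in the rounds of all its elements. The next two lemmas make this precise.

\begin{lem}\label{l:yes}
If there is a cover with at most $K$ sets, then $\OPT\le9my\Lambda K$.
\end{lem}
\begin{proof}
Fix a cover with $K'\le K$ sets. In the first pass, insert the anchors of all sites of the sets outside the cover, and keep them. This costs at most $my$ and leaves $yK'$ free slots. We bound the remaining cost of one pass.

The anchor requests at the sites of the cover cost at most $yK$.

During the rounds, the stored anchors serve their own sites, at a total cost of at most $n\Lambda\cdot my\cdot\eta=y$. The free slots are used for the level-$0$ points of the $yK'+y$ other sites. At the start of the round of $e$, choose a set of the cover that contains $e$, and evict the points of its $y$ sites. These are not requested in this round. The remaining $yK'$ points fit in the free slots, and we insert each of them when it is requested and missing. There are at most $yn$ evictions, hence at most $yK+yn$ insertions.

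During the tests, a stored anchor pays $2/M$ per level. This adds up to at most $2my\Lambda/M\le2y\Lambda K$. At the sites of the cover, use a free slot to insert each tested point on its first request, for a total of at most $y\Lambda K$. Then empty the free slots.

Since $n\le\Lambda K$, the cost of a pass is at most
\[
yK+y+(yK+yn)+3y\Lambda K\le7y\Lambda K.
\]
The padding costs at most $1$, so $\OPT\le7my\Lambda K+my+1\le9my\Lambda K$.
\end{proof}

\begin{lem}\label{l:no}
If every cover has at least $K^*$ sets, then every schedule with $k+q$ slots costs at least $m\Lambda K^*$.
\end{lem}
\begin{proof}
Fix a pass. Say that a site is \emph{empty} when the cache holds none of its points. Call a set site \emph{vacated} if it is empty at some moment between the end of the first part and the end of the second part, both included. Let $\mathcal J$ be the family of sets that have a vacated site.

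Consider an element $e$ not covered by $\mathcal J$. There are $k+q+1$ sites, so some site is empty at the start of each sweep in the round of $e$. This is not a site of a set containing $e$, so it is requested in the sweep. Only requested objects can be inserted, so it is still empty when its request arrives. That request costs $1$, whether or not it is inserted. The round thus costs at least $\Lambda$.

Consider a vacated site. From the moment when it is empty until its test, only its level-$0$ point can be inserted. When level $j$ of the test begins, the site therefore holds only points of levels below $j$. These are at distance at least
\[
\eta M^{1-j}-\eta M^{-j}\ge\tfrac12\eta M^{1-j}
\]
from the level-$j$ point. The schedule either inserts that point, or pays at least $\frac12\eta M^{1-j}$ for each of $2M^{j-1}/\eta$ requests. Each level thus costs at least $1$, and the test costs at least $\Lambda$.

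If $\mathcal J$ leaves $u$ elements uncovered, the pass costs at least $\Lambda(|\mathcal J|+u)$. Adding one set for each of these elements gives a cover, so $|\mathcal J|+u\ge K^*$.
\end{proof}

\subsection{The gap}
\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose that such an algorithm exists. Its ratio cannot be below $1$, so $q(T)+1\le\log\log T$ for all large $T$.

Take a formula of size $\nu$ and apply Lemma~\ref{l:setcover}. Before padding, the request sequence has length at most $\poly(n,m,\Lambda,y)M^\Lambda$. There is therefore an absolute integer constant $C$ such that this length is at most $\nu^C$ whenever $y\le\nu$. Set $T=\nu^C$ and $y=q(T)+1$, which is at most $\nu$ for large $\nu$. Build the sequence and pad it to length $T$. All coordinates are rational numbers with $O(\log\nu)$ bits.

For large $\nu$ we have $\log\log T\le4\ell$. If the formula is satisfiable, Lemma~\ref{l:yes} shows that the algorithm returns a schedule of cost at most
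\[
\frac{4\ell}{144y}\cdot9my\Lambda K=\frac{m\Lambda\ell K}4.
\]
If it is not, Lemma~\ref{l:no} shows that every schedule with $k+q$ slots costs more than this. The algorithm thus decides 3SAT in polynomial time.
\end{proof}

\section{Model extensions}\label{s:extensions}
The length of the sequence enters the ratio of Theorem~\ref{t:upper} only through $L$, the number of insertions that simulate one irregular stay. The ratio improves whenever this number is smaller.

\begin{cor}
Under the assumptions of Theorem~\ref{t:upper}, suppose that every nonzero approximation cost between objects of the instance is at least $1/\Gamma$, where $\Gamma\ge4$. Then the ratio $O(1+(\log\log\Gamma)/(q+1))$ can be achieved in polynomial time.
\end{cor}
\begin{proof}
In Lemma~\ref{l:simulate}, a replacement now requires $v\ge1/\Gamma$. So the lemma holds with $L=2+\lceil\log\Gamma\rceil$, and we use the smaller of the two values of $L$.
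\end{proof}

One of the variants considered in~\cite{ngl} lets the cache retrieve an object other than the requested one. In that variant the double logarithm disappears.

\begin{cor}
Suppose that costs are as in Theorem~\ref{t:upper}, and that at each request both the algorithm and the optimum may insert one arbitrary object at cost $1$. Then there is a deterministic polynomial-time $O(1)$-approximation with $k$ slots.
\end{cor}
\begin{proof}
In an optimal plan, delete the paid stays that serve no request. Replace the object of every other paid stay with the nearest request that it serves. This at most doubles each service distance. At the loss of a factor $\kappa$, the linear program may thus be written over the initial offers and the offers $(r_u,s)$, $1\le u,s\le T$.

Sections~\ref{s:demands}--\ref{s:final} do not depend on which paid offers occur in the linear program. Run them with $L=1$ and $q=0$, so that $\lambda=48$. This gives a plan of load at most $k$ and cost $O(\OPT)$. Assign each request to a nearest alive stay, if there is one. Postpone the start of each paid stay to its first assigned request, and delete the stay if it has none. At most one object is then inserted per request.
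\end{proof}

\begin{rem}
The doubling condition cannot be dropped. Let $h(z)=0$ for $z\le1$ and $h(z)=1$ otherwise. Then, on general metrics and without spare slots, a ratio $T^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. This follows by repeating the dominating set instance of~\cite{ngl}. Take a graph on $n$ vertices, with distance $1$ between neighbors and $2$ between other pairs. Starting from an empty cache, make $n^c$ sweeps through the vertices. If the graph has a dominating set of size at most $k$, the optimum pays at most $n$. Otherwise every sweep contains an insertion or a miss, and the cost is at least $n^c$. The gap is $T^{1-2/(c+1)}$, and $c$ can be any constant.
\end{rem}

\section{Conclusion and future work}
For metric costs and their doubling transforms, a polynomial-time clairvoyant policy comes within a factor $O(\log\log T)$ of the optimal similarity cache. Unless $\mathrm P=\mathrm{NP}$, this order cannot be improved even on the line. The loss comes from the combination of a hard capacity with insertion on request only. It becomes constant if the cache may insert arbitrary objects, or if it has $\log\log T$ spare slots.

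Our results are asymptotic. We have not optimized the constants, and the linear program is too large for long traces, so a combinatorial algorithm with the same guarantee would be valuable. The best constant in the variants of Sect.~\ref{s:extensions} is not determined here. It would also be interesting to know whether the same threshold holds when objects have different sizes or different retrieval costs.

\appendices
\section{Proof of Lemma~\ref{l:setcover}}\label{a:setcover}
A label cover instance consists of a bipartite graph $(A,B,\mathcal E)$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\varphi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\varphi_e$ maps the label of $u$ to the label of $v$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling. We use the following result of Moshkovitz and Raz~\cite[Thm.~11]{mr10}, in the form stated in~\cite[Thm.~2.2]{rubinstein16}.

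\begin{thm}
For every $\varepsilon=\varepsilon(\nu)>0$, 3SAT on inputs of size $\nu$ reduces to distinguishing value $1$ from value at most $\varepsilon$ in $(d_A,d_B)$-biregular label cover instances with
\[
|A|+|B|=\nu^{1+o(1)}\poly(1/\varepsilon),\qquad|\Sigma_A|\le2^{\poly(1/\varepsilon)},\qquad d_A,\,d_B,\,|\Sigma_B|\le\poly(1/\varepsilon).
\]
\end{thm}

We take $\varepsilon=1/\ell^2$. Then $2^{\poly(1/\varepsilon)}=\nu^{o(1)}$, and the reduction runs in polynomial time.

First we balance the two sides. Replace each vertex of $A$ with $d_A$ copies and each vertex of $B$ with $d_B$ copies. For every edge, join all copies of its endpoints, using the same map. Value $1$ is preserved. The value cannot increase: given a labeling of the copies, choosing a random copy of each vertex yields a labeling of the original graph that satisfies the same fraction of edges in expectation. We may therefore assume that both sides have $V$ vertices and that every vertex has degree $D\le\poly(\ell)$.

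Next we construct a set $\Omega\subseteq\{0,1\}^{\Sigma_B}$ with the following property. For all disjoint $P,Q\subseteq\Sigma_B$ with $|P|+|Q|\le\ell$, some $\omega\in\Omega$ equals $1$ on $P$ and $0$ on $Q$. There are at most $(2|\Sigma_B|+1)^\ell$ such pairs, and a uniformly random $\omega$ handles each with probability at least $2^{-\ell}$. Repeatedly adding the vector that handles the most remaining pairs takes time $2^{\poly(\ell)}$ and gives
\[
|\Omega|\le1+2^\ell\ell\ln(2|\Sigma_B|+1).
\]

The elements of the set cover instance are the pairs $(e,\omega)\in\mathcal E\times\Omega$. There is one set for each vertex and each of its labels:
\begin{align*}
S_{u,\alpha}&=\{(e,\omega):u\in e,\ \omega(\varphi_e(\alpha))=0\},&&u\in A,\ \alpha\in\Sigma_A,\\
S_{v,\beta}&=\{(e,\omega):v\in e,\ \omega(\beta)=1\},&&v\in B,\ \beta\in\Sigma_B.
\end{align*}
For $e=(u,v)$ and any $\alpha$, the sets $S_{u,\alpha}$ and $S_{v,\varphi_e(\alpha)}$ cover $\{e\}\times\Omega$. Hence every element belongs to some set, and a labeling that satisfies all edges gives a cover with $K=2V$ sets.

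Conversely, suppose that a cover has at most $\ell K/4=\ell V/2$ sets. For each vertex $u$, let $\mathcal L(u)$ be the list of its labels whose sets are in the cover. By regularity, the average of $|\mathcal L(u)|+|\mathcal L(v)|$ over the edges $(u,v)$ is at most $\ell/2$. So this sum is at most $\ell$ on at least half of the edges.

For such an edge $e=(u,v)$, the sets $P=\varphi_e(\mathcal L(u))$ and $Q=\mathcal L(v)$ intersect. Otherwise some $\omega\in\Omega$ would equal $1$ on $P$ and $0$ on $Q$, and $(e,\omega)$ would be uncovered. Give each vertex an independent uniformly random label from its list, or an arbitrary label if the list is empty. Each of these edges is satisfied with probability at least $1/(|\mathcal L(u)||\mathcal L(v)|)\ge4/\ell^2$. The value is thus at least $2/\ell^2>\varepsilon$, so the formula is satisfiable.

It remains to check the parameters. Let $M=\max(2,|\Sigma_A|,|\Sigma_B|)$. Then $m=V(|\Sigma_A|+|\Sigma_B|)\le MK$. For large $\nu$,
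\[
\frac nK=\frac{D|\Omega|}2\le(\log\nu)^{1/3}\poly(\ell)\le\Lambda,
\qquad
M^\Lambda\le2^{\poly(\ell)\lceil\sqrt{\log\nu}\,\rceil}\le\nu.
\]
This completes the proof.\hfill$\square$

\end{document}
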